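# BALANCED FORMAN CURVATURE CAN REVERSE THE DIAGONAL-DOMINATING PRINCIPLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Curvature-based community detection assumes that edges inside communities have higher curvature than edges between them. In symmetric block models, this *diagonal-dominating principle* was recently proved for the Degree-Corrected Ricci Curvature at average degree $d\gg\sqrt{n\log n}$. We determine how far that guarantee extends to the widely used Balanced Forman Curvature (BFC). Consider a stochastic block model with a fixed number of equal communities, a fixed ratio $b\in(0,1)$ of across- to within-community edge probabilities, and $\sqrt{n\log n}\ll d\ll n$. We prove that BFC separates the two edge types only above a sharp threshold of order $n^{5/8}(\log n)^{1/8}$. For $d\ll n^{5/8}(\log n)^{-1/8}$ the principle is reversed: a random within-community edge outranks a random across-community edge with limiting probability $b/(1+b)<1/2$. In that range, pruning at an explicit BFC percentile leaves a network of vanishing modularity. Bounded, continuously distributed degree heterogeneity makes the BFC ranking no better than chance for $\sqrt{n\log n}\ll d\ll n^{2/3}$. Yet in the homogeneous model with small $b$, BFC separates perfectly at degree exponents arbitrarily close to $1/3$, below the $\sqrt n$ barrier that was asserted for all curvatures.

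## 1 INTRODUCTION

Many networks consist of densely connected groups joined by sparser links, and discrete Ricci curvature is a popular tool for locating those links. The main examples descend from the curvatures of Forman (2003) and Ollivier (2009). The Balanced Forman Curvature (BFC, Topping et al., 2022) combines degrees, triangles and four-cycles, and was designed to find bottlenecks. Dropping its four-cycle term gives the Lower Ricci Curvature (LRC, Park & Li, 2024). In community detection, such scores are used to delete the edges of lowest curvature (Sia et al., 2019; Park & Li, 2024).

The paper *Degree-Corrected Ricci Curvature for Networks* (Anonymous, n.d.; "the DCRC paper") calls the premise of this step the diagonal-dominating principle. It proves the principle for its own curvature, DCRC, in symmetric degree-corrected block models with average degree $d\gg\sqrt{n\log n}$. It leaves BFC out of the theory because of its intricate form, but shows a simulation in which BFC obeys the principle under the stochastic block model (SBM). A remark in its Section 3.3 also asserts that no curvature can succeed below degree $\sqrt n$.

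This suggests that BFC fails below $\sqrt n$ and works above it. On both sides of $\sqrt n$, we find the opposite. The table gives the limiting probability that a random within-community edge outranks a random across-community edge, with ties counted as one half. The model is the symmetric SBM with fixed probability ratio $b$ and $d=n^{\alpha}$. In the second range we exclude exponents for which $4\alpha/(1-2\alpha)$ is an integer.

| | $0<\alpha<\frac13$ | $\frac13<\alpha<\frac12$ | $\frac12<\alpha<\frac58$ | $\frac58<\alpha<1$ |
|---|---|---|---|---|
| DCRC | $1/2$ | $1/2$ | $1$ | $1$ |
| BFC | $1/2$ | $1$ | $b/(1+b)$ | $1$ |

Our contributions, all for symmetric block models, are as follows.

**Lower bounds.** For $\sqrt{n\log n}\ll d\ll n$, we find the sharp threshold at which BFC separates the edge types under the SBM, and its limit law in the reversed range. Continuous, bounded degree heterogeneity raises the necessary exponent from $5/8$ to $2/3$.

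**Examples.** We give an SBM with a polynomially thin bottleneck in which almost every bottleneck edge has higher BFC than every other type of edge. We also give models below degree $\sqrt n$ in which separation is gained and lost any prescribed number of times as $\alpha$ grows.

**Application.** In the reversed range, we identify the BFC-pruned network in operator norm. At one percentile its community structure disappears to first order.

The closest earlier results concern other curvatures. Lin et al. (2011) and Bhattacharya & Mukherjee (2015) computed Ollivier-type curvatures of Erdős–Rényi graphs in several density ranges. Kotharkar (2026) proved that Lin–Lu–Yau curvature concentrates at two separated levels in the two-block SBM when $d\gg n^{2/3}(\log n)^{1/3}$. Fesser et al. (2023) studied cycle-augmented Forman curvatures for community detection. Park & Li (2024) asked whether the four-cycle term of BFC distinguishes the two edge types, and saw little effect in a small example. We know of no earlier limit theorem for BFC under a block model.

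Our methods draw on the extreme-value theory of degrees (Bollobás, 1980), Poisson variables (Anderson et al., 1997) and common neighbors (Rodionov & Zhukovskii, 2018). We also use the four-cycle criterion for quasirandomness (Chung et al., 1989). All proofs are in the Appendix.

## 2 LIMITATIONS OF EXISTING GUARANTEES

**Network curvatures.** Consider a simple graph with $n$ nodes, edge set $E$ and adjacency matrix $A$. Let $N(i)$ be the neighborhood of $i$, and let $N[i]=N(i)\cup\{i\}$. Write $n_i$ for the degree of $i$, and $n_{ij}$ and $n_{ijk}$ for the numbers of common neighbors of two and three distinct nodes.

For an edge $ij$, let $H_{ij}$ be the bipartite graph of all edges between $N(i)\setminus N[j]$ and $N(j)\setminus N[i]$. Its edges correspond to the chordless four-cycles through $ij$. Let $s_{ij}$ be its number of non-isolated nodes and $\gamma_{ij}$ its maximum degree.

**Definition 1** (DCRC, LRC and BFC). *For an edge $ij$, set $\mathrm{DCRC}(ij)=n_{ij}/(n_in_j)$ and*

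$$\mathrm{LRC}(ij)=\frac2{n_i}+\frac2{n_j}-2+\frac{2n_{ij}}{\max(n_i,n_j)}+\frac{n_{ij}}{\min(n_i,n_j)},$$

$$\mathrm{BFC}(ij)=\mathrm{LRC}(ij)+\frac{s_{ij}}{\gamma_{ij}\max(n_i,n_j)}.$$

*The last term is zero if $s_{ij}=0$, and $\mathrm{BFC}(ij)=0$ if an endpoint has degree one.*

**Block models.** Unless stated otherwise, $K\ge2$ and $b\in(0,1)$ are fixed. The communities $\mathcal C_1,\dots,\mathcal C_K$ have size $m=n/K$, and $z(i)$ is the label of node $i$. The $K\times K$ matrix $P$ has unit diagonal and off-diagonal entries $b$. Put $\beta_{ij}=P_{z(i)z(j)}$.

**Definition 2** (SBM and DCBM). *In the SBM, pairs $ij$ are edges independently with probabilities $p\beta_{ij}$. In the degree-corrected block model (DCBM), given node weights $w_i$, these probabilities are $pw_iw_j\beta_{ij}$.*

Under the SBM, the expected degree and the expected common-neighbor counts have leading terms

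$$d=mp\{1+(K-1)b\},\quad \mu=\mu_+=mp^2\{1+(K-1)b^2\},\quad \mu_-=mp^2\{2b+(K-2)b^2\}.$$

The sign $+$ always refers to pairs within a community, and $-$ to pairs across communities. In particular $E=E_+\cup E_-$, and $\mu_+-\mu_-=mp^2(1-b)^2>0$.

**Definition 3** (Two forms of diagonal dominance). *A curvature $\kappa$ separates if $\min_{E_+}\kappa>\max_{E_-}\kappa$. Its area under the ROC curve, $\mathrm{AUC}(\kappa)$, is the fraction of pairs $(e,f)\in E_+\times E_-$ with $\kappa(e)>\kappa(f)$, counting ties as one half.*

If $d\gg\sqrt{n\log n}$, then with high probability (w.h.p.) $\mathrm{DCRC}=(1+o(1))\mu_\pm/d^2$ uniformly on $E_\pm$, so DCRC separates. This is the guarantee of the DCRC paper, specialized to our SBM. If $1\ll d\ll\sqrt n$, almost all edges have DCRC zero, and its AUC tends to $1/2$. Arguments of this kind do not settle BFC, because $\gamma_{ij}$ is a maximum.

**A motivating example.** In the following network, only a fraction of about $n^{-1/10}$ of the edges join the two communities.

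**Proposition 1.** *Take the SBM with $K=2$, $d=n^{3/5}$ and $b=n^{-1/10}$. W.h.p. DCRC separates, while all but a vanishing fraction of the edges in $E_-$ have higher BFC than every edge in $E_+$.*

Deleting edges in increasing order of BFC therefore removes all within-community edges while the bottleneck is still almost intact.

## 3 BALANCED FORMAN CURVATURE UNDER BLOCK MODELS

The mechanism is as follows. Once $\mu\gg\log n$, every node of $H_{ij}$ lies on a four-cycle, and the four-cycle term is about $2/\gamma_{ij}$. A neighbor of $i$ has its largest expected degree in $H_{ij}$ when it belongs to the community of $j$. A within-community edge has $1/b$ times as many such candidates as an across-community edge. Its maximum $\gamma_{ij}$ thus tends to be larger, which lowers its curvature. The triangle terms push in the other direction.

**3.1 Expansion of BFC.** We work at the densities covered by the limit theorems of the DCRC paper.

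**Assumption 1.** $\sqrt{n\log n}\ll d\ll n$.

Define

$$\sigma=\sqrt{\frac{\mu}{2\log d}},\qquad \delta=\frac{2\sigma}{\mu^2},\qquad \Delta=\frac{3(\mu_+-\mu_-)}d,\qquad \tau_n=\frac\Delta\delta\asymp\frac{d^4\sqrt{\log n}}{n^{5/2}}.$$

Here $\Delta$ is the gap produced by triangles, and $\delta$ is the scale on which $2/\gamma_{ij}$ fluctuates. Let $t_n$ be the least integer with $2mp\,\mathbb P(\mathrm{Poisson}(\mu)>t_n)\le1$. For an edge $e$, put

$$\xi_e=\frac{\gamma_e-t_n}{\sigma},\qquad Y_e=\frac1\delta\Big(\mathrm{BFC}(e)+2-\frac{3\mu_-}d-\frac2{t_n}\Big).$$

A statement holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every fixed $D$. Its implicit constants may depend on $D$.

**Lemma 1.** *Under the SBM and Assumption 1, or in the setting of Proposition 1, w.o.p. and uniformly over edges,*

$$\gamma_e=\mu+O\big(\sqrt{\mu\log n}+\mu p\big),\qquad Y_e=\tau_n\mathbf 1\{e\in E_+\}-(1+o(1))\xi_e+o(1+\tau_n).$$

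**Lemma 2.** *Under the SBM and Assumption 1, suppose $d\le n^{0.65}$. Let $F$ be a set of pairs among four nodes with fixed labels. For fixed real numbers $x_e$,*

$$\mathbb P(\xi_e\le x_e\text{ for all }e\in F\mid F\subseteq E)\to\prod_{e\in F}\exp(-\beta_ee^{-x_e}).$$

**3.2 Asymptotic distribution and reversal.** The two lemmas determine the curvature histograms.

**Theorem 1** (Limit law). *Under the SBM and Assumption 1,*

$$\mathrm{AUC}(\mathrm{BFC})=\frac b{b+e^{-\tau_n}}+o_{\mathbb P}(1).$$

*If $\tau_n\to\tau<\infty$, the empirical distributions of $\exp(Y_e)$ over $E_+$ and $E_-$ converge in probability to exponential distributions with rates $e^{-\tau}$ and $b$, respectively.*

In particular, the AUC tends to $b/(1+b)<1/2$ throughout the range

$$\sqrt{n\log n}\ll d\ll n^{5/8}(\log n)^{-1/8}.\tag{1}$$

The stronger the communities, the worse the ranking.

**3.3 The sharp threshold for separation.** Separation depends on the most extreme edges.

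**Lemma 3.** *Under the SBM and Assumption 1, suppose $d\le n^{0.65}$ and $\log d/\log n\to\alpha$. Then*

$$\min_{E_-}\gamma_e=\mu+\big(\sqrt{2\alpha}+o_{\mathbb P}(1)\big)\sqrt{\mu\log n},\qquad \max_{E_+}\gamma_e=\mu+\big(2+o_{\mathbb P}(1)\big)\sqrt{\mu\log n}.$$

**Theorem 2** (Sharp threshold). *Under the SBM and Assumption 1:*

- *If $\liminf\tau_n/\log n>\sqrt5-\frac54$, then w.h.p. BFC separates.*
- *If $\limsup\tau_n/\log n<\sqrt5-\frac54$, then w.h.p. BFC does not separate.*

The critical degree is of order $n^{5/8}(\log n)^{1/8}$. Hence the DCRC guarantee cannot be extended to BFC, even without degree heterogeneity.

**3.4 Networks of degree below $\sqrt n$.** In sparser networks $s_{ij}$ has not yet saturated, and it carries information. Put

$$\lambda=\frac{1-b}{1+(K-1)b},\qquad R=\frac{(P^3)_{11}}{(P^3)_{12}}=\frac{1+(K-1)\lambda^3}{1-\lambda^3}.$$

**Theorem 3** (Sparse networks). *Consider the SBM with $d=n^{\alpha+o(1)}$.*

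- *If $0<\alpha<1/3$, then $\mathrm{AUC}(\mathrm{BFC})\to1/2$ in probability.*
- *Let $1/3<\alpha<1/2$ and $x=\alpha/(1-2\alpha)$, and suppose $4x\notin\mathbb Z$. Then $\mathrm{AUC}(\mathrm{BFC})\to1$ in probability. Moreover, w.h.p. BFC separates if*
$$R>\frac{\lfloor4x\rfloor+1}{\lfloor x\rfloor},$$
*and w.h.p. it does not separate if the reverse strict inequality holds.*

**Remark.** The right side lies in $(4,8]$. If $R>8$, for example when $K=2$ and $b=1/25$, BFC separates at every admissible $\alpha\in(1/3,1/2)$. So degree $\sqrt n$ is not necessary for a curvature to succeed.

For an integer $\ell\ge1$, the right side equals $4+1/\ell$ when $x\in(\ell,\ell+\frac14)$, and $4+4/\ell$ when $x\in(\ell+\frac34,\ell+1)$. Choose $b$ so that $R=4+\varepsilon$. Then every integer $\ell\in(1/\varepsilon,4/\varepsilon)$ gives an interval of success followed by an interval of failure. The number of transitions is unbounded as $\varepsilon\to0$.

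**3.5 Degree heterogeneity.** Let the weights $w_i$ be i.i.d., from a fixed density with support $[1,h]$, where $h>1$. We keep the formulas for $d$ and $\mu_\pm$, so the average degree is of order $d$.

**Theorem 4** (DCBM). *Under this DCBM and Assumption 1, w.h.p. DCRC separates. In addition:*

- *If $d\ll n^{2/3}$, then $\mathrm{AUC}(\mathrm{BFC})\to1/2$ in probability.*
- *If $d\gg n^{2/3}$, then w.h.p. BFC separates when $h<\mu_+/\mu_-$ and does not separate when $h>\mu_+/\mu_-$.*

The first conclusion holds however close the constant $h$ is to one, and however small the constant $b$ is.

## 4 APPLICATION TO CURVATURE-BASED PREPROCESSING

The DCRC paper compares curvatures by deleting the edges below a chosen percentile. Fix $q\in(0,1)$. Let $\widehat A$ be the adjacency matrix of the $\lceil q|E|\rceil$ edges with highest BFC, with ties broken arbitrarily.

**Theorem 5** (The pruned network). *Consider the SBM in the range (1). Let $y>0$ be the solution of*

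$$q=\frac{e^{-y}+(K-1)be^{-by}}{1+(K-1)b}.$$

*Let $\Omega_{ij}=pe^{-y}$ if $z(i)=z(j)$, and $\Omega_{ij}=pbe^{-by}$ otherwise. Then $\|\widehat A-\Omega\|=o_{\mathbb P}(d)$ in operator norm. In particular, at*

$$q_0=\frac{Kb^{1/(1-b)}}{1+(K-1)b},$$

*all eigenvalues of $\widehat A$ except the largest are $o_{\mathbb P}(d)$, and its maximum modularity over all partitions is $o_{\mathbb P}(1)$.*

Pruning at any fixed percentile thus raises the across-to-within density ratio from $b$ to $be^{(1-b)y}$. For $q<q_0$ the network becomes disassortative.

The motivating example of the DCRC paper uses $K=2$ and $b=1/2$. With that matrix $P$ and $d$ in the range (1), a suitable DCRC threshold removes exactly the across-community edges. Keeping the top third of the edges by BFC leaves a network of vanishing modularity.

## 5 DISCUSSION

The four-cycle term of BFC has two opposite effects in the symmetric SBM. It makes separation possible well below degree $\sqrt n$. Once it saturates, its normalization by a maximum reverses the ranking, until the triangle terms take over near $n^{5/8}$. This answers the question of Park & Li (2024) for these models and density ranges.

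Several limits of scope should be kept in mind. First, the results are asymptotic, and they do not conflict with simulations on small dense networks. Second, we do not treat unequal communities, the exponent $1/3$, the exceptional exponents of Theorem 3, or degrees $n^{1/2+o(1)}$ outside Assumption 1. Third, Theorem 5 concerns first-order structure, and does not assert that all information about the labels is lost. Finally, we study the published definition of BFC, from which some implementations differ (Tori et al., 2024).

## REFERENCES

Anderson, C. W., Coles, S. G., & Hüsler, J. (1997). Maxima of Poisson-like variables and related triangular arrays. *Ann. Appl. Probab.* 7.

Anonymous (n.d.). Degree-Corrected Ricci Curvature for Networks. Manuscript.

Bhattacharya, B. B., & Mukherjee, S. (2015). Exact and asymptotic results on coarse Ricci curvature of graphs. *Discrete Math.* 338.

Bollobás, B. (1980). The distribution of the maximum degree of a random graph. *Discrete Math.* 32.

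Chung, F. R. K., Graham, R. L., & Wilson, R. M. (1989). Quasi-random graphs. *Combinatorica* 9.

Fesser, L., Serrano de Haro Iváñez, S., Devriendt, K., Weber, M., & Lambiotte, R. (2023). Augmentations of Forman's Ricci curvature and their applications in community detection. arXiv:2306.06474.

Forman, R. (2003). Bochner's method for cell complexes and combinatorial Ricci curvature. *Discrete Comput. Geom.* 29.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56.

Janson, S., Łuczak, T., & Ruciński, A. (2000). *Random Graphs*. Wiley.

Kotharkar, V. (2026). LLY Ricci reweighting in stochastic block models: uniform curvature concentration and finite-horizon tracking. arXiv:2603.11060.

Lin, Y., Lu, L., & Yau, S.-T. (2011). Ricci curvature of graphs. *Tohoku Math. J.* 63.

Ollivier, Y. (2009). Ricci curvature of Markov chains on metric spaces. *J. Funct. Anal.* 256.

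Park, Y. J., & Li, D. (2024). Lower Ricci curvature for efficient community detection. arXiv:2401.10124.

Rodionov, I., & Zhukovskii, M. (2018). The distribution of the maximum number of common neighbors in the random graph. arXiv:1804.04430.

Sia, J., Jonckheere, E., & Bogdan, P. (2019). Ollivier-Ricci curvature-based method to community detection in complex networks. *Sci. Rep.* 9.

Topping, J., Di Giovanni, F., Chamberlain, B. P., Dong, X., & Bronstein, M. M. (2022). Understanding over-squashing and bottlenecks on graphs via curvature. *ICLR*.

Tori, F., Holst, V., & Ginis, V. (2024). The effectiveness of curvature-based rewiring and the role of hyperparameters in GNNs revisited. arXiv:2407.09381.

## A PROOFS

### A.1 PRELIMINARIES

Let $X$ be a sum of independent Bernoulli variables with mean $\eta$. Bernstein's inequality gives

$$\mathbb P(|X-\eta|>u)\le2\exp\Big(-\frac{u^2}{2\eta+2u/3}\Big),$$

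so $X=\eta+O(\sqrt{\eta\log n}+\log n)$ w.o.p. Also $\mathbb P(X\ge r)\le\eta^r/r!$, so $X=O(1)$ w.o.p. if $\eta=O(n^{-c})$ for some $c>0$. The latter bound also holds for Poisson variables.

Statements that hold w.o.p. survive polynomial union bounds, and conditioning on the presence of boundedly many edges. In the SBM, $|E_\pm|$ concentrate around their means. By Markov's inequality, a property that a given edge has with probability $1-o(1)$ is then shared by all but an $o_{\mathbb P}(1)$ fraction of the edges of that type.

For an edge $ij$ and $k\in N(i)\setminus N[j]$, we have the identity

$$\deg_{H_{ij}}(k)=n_{jk}-1-n_{ijk}.\tag{2}$$

**Lemma 4.** *Let $Z\sim\mathrm{Poisson}(\eta)$ with $\eta\gg\log n$, and let $u\asymp\sqrt{\eta\log n}$.*

1. *$\log\mathbb P(Z>\eta+u)\sim-u^2/(2\eta)$.*
2. *If $v=O(\eta/u)$, then $\mathbb P(Z>\eta+u+v)\sim e^{-uv/\eta}\,\mathbb P(Z>\eta+u)$.*
3. *Let $X$ be a sum of independent Bernoulli variables with parameters at most $p$. If $|\mathbb EX-\eta|+\eta p=O(n^{-c})$ for some $c>0$, then $\mathbb P(X>\eta+u)\sim\mathbb P(Z>\eta+u)$.*

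*Proof.* Put $\rho=\eta/u$, so that $1\ll\rho\ll u\ll\eta$. Let $f(k)=\mathbb P(Z=k)$. The ratio $f(k+1)/f(k)=\eta/(k+1)$ is decreasing in $k$. For $k=\eta+u+O(\rho)$ it equals $\exp\{-(1+o(1))/\rho\}$. Summing gives $\mathbb P(Z\ge k)\sim\rho f(k)$ for such $k$, and part 2 follows. Stirling's formula gives $f(k)=(2\pi\eta)^{-1/2}\exp\{-(1+o(1))u^2/(2\eta)\}$. Since $\rho/\sqrt\eta\asymp(\log n)^{-1/2}$, part 1 follows.

For part 3, realize a summand with parameter $p_a$ as $\mathbf 1\{Z_a\ge1\}$, where the $Z_a$ are independent Poisson variables with means $-\log(1-p_a)$. The number of indices with $Z_a\ge2$ has mean $O(\eta p)$, and $\mathbb P(\max_aZ_a\ge r)=O(\eta p^{r-1})$ for fixed $r$. Hence $\sum_aZ_a-X=O(1)$ w.o.p.

The sum $\sum_aZ_a$ is Poisson with mean $\eta+O(n^{-c})$. It can therefore be coupled with $Z$ so that they differ by $O(1)$ w.o.p. By part 2, a bounded shift changes the tail by a factor $1+o(1)$. By part 1 the tail is at least $n^{-O(1)}$, so the failure probability of the coupling is negligible. $\square$

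Parts 1 and 2 and the definition of $t_n$ give, for fixed $x$,

$$t_n=\mu+(1+o(1))\sqrt{2\mu\log d},\qquad 2mp\,\mathbb P\big(\mathrm{Poisson}(\mu)>t_n+x\sigma+O(1)\big)\to e^{-x}.\tag{3}$$

### A.2 PROOF OF LEMMA 1

We use only that $b$ is bounded away from one, $b\gg p$ and $b\mu\gg\log n$. These conditions hold in both settings. Note that $\mu_-\asymp b\mu$ and $\Delta\asymp\mu/d\asymp p$. W.o.p., uniformly over distinct nodes,

$$\begin{aligned}|N(i)\cap\mathcal C_\ell|&=mpP_{z(i)\ell}+O\big((mpP_{z(i)\ell}\log n)^{1/2}\big),\\ n_{ij}&=\mu_\pm+O\big(\sqrt{\mu_\pm\log n}\big),\\ n_{ijk}&=O(\mu p+\log n)=o(\mu_-).\end{aligned}\tag{4}$$

By (2), $H_{ij}$ has no isolated node, so $s_{ij}=n_i+n_j-2n_{ij}-2$. Since $bmp\gg\mu$, the set $N(i)\setminus N[j]$ meets the community of $j$. The estimate for $\gamma_{ij}$ now follows from (2) and (4).

Put $\epsilon=\sqrt{\log n/d}$. Substituting (4) into Definition 1 gives

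$$\mathrm{BFC}(ij)=-2+\frac{3\mu_\pm}d+o(\Delta)+\frac2{\gamma_{ij}}+O\Big(\frac{\epsilon+p}\mu\Big).$$

The last error is $o(\Delta+\delta)$. Indeed, $p/\mu=o(\Delta)$. If $p\le n^{-0.1}$, then $\epsilon/(\mu\delta)\asymp\sqrt p\log n\to0$. Otherwise $\mu p\to\infty$, and $\epsilon/\mu=o(\Delta)$.

Finally, $t_n\gamma_{ij}\sim\mu^2$ uniformly, so

$$\frac2{\gamma_{ij}}=\frac2{t_n}-\frac{2(\gamma_{ij}-t_n)}{t_n\gamma_{ij}}=\frac2{t_n}-(1+o(1))\,\delta\,\xi_{ij}.$$

Rearranging and dividing by $\delta$ proves the lemma. $\square$

### A.3 PROOF OF LEMMA 2

**Exposing the neighborhoods.** Let $Q$ be the set of four nodes. Condition on $F\subseteq E$, and expose all pairs that meet $Q$. For $i\in Q$, let $U_i$ be the set of nodes outside $Q$ whose only neighbor in $Q$ is $i$. Let $T$ be the set of nodes outside $Q$ with at least two neighbors in $Q$. W.h.p., for all distinct $i,j\in Q$ and all $\ell$,

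$$|U_i\cap\mathcal C_\ell|=mpP_{z(i)\ell}+O(\sqrt{d\log n}+\mu),\qquad |T|=O(\mu),\qquad n_{ij}\le\mu+\sqrt{\mu\log d}.$$

Fix such an outcome. For $k\notin Q\cup U_j$, the variable $X_{k,j}=|N(k)\cap U_j|$ is a sum of independent Bernoulli variables, with mean

$$\mu_\pm+O\big(p\sqrt{d\log n}+p\mu\big)=\mu_\pm+O(n^{-0.02}).\tag{5}$$

The sign is $+$ exactly when $z(k)=z(j)$. Let $t=t_n+x\sigma+O(1)$ be an integer, with $x$ fixed. By Lemma 4 and (3),

$$\mathbb P(X_{k,j}>t)\sim\frac{e^{-x}}{2mp}\qquad\text{if }z(k)=z(j).\tag{6}$$

If $z(k)\ne z(j)$, then $X_{k,j}\le t$ w.o.p., because $\mu_-/\mu$ is a constant below one.

**Removing the overlaps.** For $e=ij\in F$, let $\gamma'_e$ be the maximum degree of the bipartite graph between $U_i$ and $U_j$. This is an induced subgraph of $H_e$, and the other nodes of $H_e$ lie in $T\cup Q$. Since $p|T|=O(n^{-0.05})$, w.o.p. every node outside $Q$ has $O(1)$ neighbors in $T\cup Q$. Consequently:

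- Nodes of $U_i\cup U_j$ have the same degree in both graphs, up to $O(1)$.
- Nodes of $Q$ have degree at most $\mu+\sqrt{\mu\log d}<t$ in $H_e$.
- A node $k\in T$ has degree at most $\max(X_{k,i},X_{k,j})+O(1)$ in $H_e$. By (6), the probability that some such degree exceeds $t$ is $O(\mu/d)=o(1)$.

It therefore suffices to prove the claim for the variables $\gamma'_e$, with thresholds shifted by $O(1)$. These variables depend on disjoint sets of pairs, so they are independent.

**A single edge.** Fix $e=ij$. Put $I_k=\mathbf 1\{X_{k,j}>t\}$ for $k\in U_i$, and $J_l=\mathbf 1\{X_{l,i}>t\}$ for $l\in U_j$. Let $W=\sum_kI_k$ and $W'=\sum_lJ_l$.

The $I_k$ are independent, and $(1+o(1))mp\beta_e$ nodes of $U_i$ lie in the community of $j$. By (6), $\mathbb P(W=0)\to\exp(-\beta_ee^{-x}/2)$. The same holds for $W'$.

Harris's (1960) inequality states that increasing functions of independent Bernoulli variables have nonnegative covariance. Both summands in $W=\mathbf 1\{W>0\}+(W-1)_+$ are increasing, and likewise for $W'$. Hence

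$$0\le\mathrm{Cov}(\mathbf 1\{W>0\},\mathbf 1\{W'>0\})\le\mathrm{Cov}(W,W').$$

The indicators $I_k$ and $J_l$ share only the variable $A_{kl}$, so

$$\mathrm{Cov}(I_k,J_l)=\mathrm{Var}(A_{kl})\,\mathbb P(X_{k,j}-A_{kl}=t)\,\mathbb P(X_{l,i}-A_{kl}=t).$$

This is at most $p\,\mathbb P(X_{k,j}\ge t)\,\mathbb P(X_{l,i}\ge t)=O(p/d^2)$. Summing gives $\mathrm{Cov}(W,W')=O(p)\to0$. Thus $\mathbb P(\gamma'_e\le t)=\mathbb P(W=W'=0)\to\exp(-\beta_ee^{-x})$. $\square$

### A.4 PROOF OF THEOREM 1

By passing to subsequences, we may assume $\tau_n\to\tau\in[0,\infty]$.

**Finite $\tau$.** Here $d\le n^{0.65}$ for large $n$. For fixed $y>0$, set

$$A^{(y)}_{ij}=A_{ij}\mathbf 1\{Y_{ij}>\log y\},\qquad r_+=\exp(-ye^{-\tau}),\qquad r_-=e^{-by}.$$

Let $\Omega^{(y)}_{ij}$ equal $pr_+$ if $z(i)=z(j)$, and $pbr_-$ otherwise. We claim that

$$\|A^{(y)}-\Omega^{(y)}\|=o_{\mathbb P}(d).\tag{7}$$

By Lemmas 1 and 2, every set $F$ of pairs among four nodes satisfies

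$$\mathbb E\prod_{e\in F}A^{(y)}_e=(1+o(1))\prod_{e\in F}\Omega^{(y)}_e.$$

The estimate is uniform, because there are only finitely many label patterns.

Let $B$ be $A^{(y)}-\Omega^{(y)}$ with its diagonal set to zero, which changes the norm by at most $p$. For distinct $i,j,k,l$, expand the product $B_{ij}B_{jk}B_{kl}B_{li}$ and take expectations. The leading terms cancel, leaving $o(p^4)$. Closed walks with a repeated node contribute at most $2\sum_i(\sum_jB_{ij}^2)^2\le2\sum_i(n_i+np^2)^2$ to $\operatorname{tr}B^4$. Since $d^2\gg n$,

$$\mathbb E\|B\|^4\le\mathbb E\operatorname{tr}B^4=o(n^4p^4)+O(nd^2)=o(d^4).$$

This proves (7).

Apply (7) to the indicator vectors of the communities. The fraction of $E_\pm$ with $\exp(Y_e)>y$ then converges in probability to $r_\pm$, which gives the two exponential limits. These limits are continuous. The AUC therefore converges to the probability that an exponential variable of rate $e^{-\tau}$ exceeds an independent one of rate $b$, which is $b/(b+e^{-\tau})$.

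**Infinite $\tau$.** If $d\le n^{0.65}$, then $\xi_e$ is tight for a given edge, by Lemma 2. Lemma 1 gives $Y_e/\tau_n\to\mathbf 1\{e\in E_+\}$ in probability, so the AUC tends to one. If $d>n^{0.65}$, then $\tau_n/\log n\to\infty$, and BFC separates by Theorem 2. The proof of Theorem 2 does not use Theorem 1. $\square$

### A.5 PROOF OF LEMMA 3

**The minimum.** Fix $\varepsilon\in(0,1)$ and an edge $ij$, and expose all pairs that meet $\{i,j\}$. W.o.p., the set $N(i)\setminus N[j]$ contains $(1+o(1))mp\beta_{ij}$ nodes of the community of $j$. Their degrees in $H_{ij}$ are independent Bernoulli sums, with mean $\mu+O(n^{-0.02})$ as in (5). By Lemma 4, each exceeds $\mu+\sqrt{2(1-\varepsilon)\mu\log d}$ with probability $d^{-1+\varepsilon+o(1)}$. Conditionally on such an exposure,

$$\mathbb P\Big(\gamma_{ij}\le\mu+\sqrt{2(1-\varepsilon)\mu\log d}\Big)\le\exp\big(-\beta_{ij}d^{\varepsilon+o(1)}\big).\tag{8}$$

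A union bound gives the lower bound on the minimum. By Lemma 2 and (3), almost all edges of $E_-$ have $\gamma_e\le\mu+(\sqrt{2\alpha}+\varepsilon)\sqrt{\mu\log n}$. This gives the upper bound.

**Upper bound on the maximum.** By (2), $\gamma_e\le\max_{j\ne k}n_{jk}$. Bernstein's inequality and a union bound over pairs show that this is w.h.p. at most $\mu+(2+\varepsilon)\sqrt{\mu\log n}$.

**Lower bound on the maximum.** Fix $a\in(0,2)$ and a set $S\subset\mathcal C_1$ of size $\lfloor n/\log n\rfloor$. Put $\eta=\mu-|S|p^2\sim\mu$. The sets $N_j=N(j)\setminus S$, for $j\in S$, are i.i.d. Call $j$ *regular* if each $|N_j\cap\mathcal C_\ell|$ is within $C\sqrt{d\log n}$ of its mean. Choose $C$ so that this fails with probability at most $n^{-10}$.

Let $I_{jk}$ indicate that $j$ and $k$ are regular and that $|N_j\cap N_k|>\eta+\sqrt{2a\eta\log n}$. Given $N_j$ with $j$ regular, the size of this intersection is a Bernoulli sum with mean $\eta+O(n^{-0.02})$. Lemma 4 gives $\mathbb E[I_{jk}\mid N_j]=n^{-a+o(1)}$, uniformly over such $N_j$.

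Indicators of disjoint pairs are independent, and $I_{jk}$ and $I_{jl}$ are independent given $N_j$. So $W=\sum_{j<k}I_{jk}$ satisfies

$$\mathbb EW=n^{2-a+o(1)},\qquad \mathrm{Var}\,W\le\mathbb EW+n^{3-2a+o(1)}=o\big((\mathbb EW)^2\big).$$

Thus w.h.p. some $I_{jk}$ equals one. Choose the first such pair, and only then expose the edges inside $S$. W.h.p. $j$ and $k$ are not adjacent. They have $|S|p^2+O_{\mathbb P}(\sqrt\mu)$ common neighbors in $S$. Therefore

$$n_{jk}\ge\mu+\big(\sqrt{2a}-o_{\mathbb P}(1)\big)\sqrt{\mu\log n}.$$

Since $mp^2\gg\log n$, w.o.p. every two nodes of $\mathcal C_1$ have a common neighbor in $\mathcal C_1$. Let $i$ be one for $j$ and $k$. Then $ij\in E_+$ and $k\in N(i)\setminus N[j]$. All triple counts are $O(1)$ w.o.p., because $np^3=O(n^{-0.05})$. By (2), $\gamma_{ij}\ge n_{jk}-O(1)$. Letting $a\uparrow2$ completes the proof. $\square$

### A.6 PROOF OF THEOREM 2

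Pass to a subsequence along which $\tau_n/\log n\to c\in[0,\infty]$ and $\log d/\log n\to\alpha\in[1/2,1]$. Since $\tau_n\asymp p\mu^2/\sigma$, Lemma 1 and (3) give $\xi_e=O(\log n+\tau_n/\mu)$ uniformly, w.o.p.

If $c=\infty$, then $Y_e/\tau_n=\mathbf 1\{e\in E_+\}+o(1)$ uniformly, and BFC separates.

If $c<\infty$, then $\alpha\le5/8$. Since $\sqrt{\mu\log n}/\sigma\sim\sqrt{2\alpha}\log n$, Lemmas 1 and 3 give

$$\frac{\min_{E_+}Y_e-\max_{E_-}Y_e}{\log n}\xrightarrow{\ \mathbb P\ }c-(2-\sqrt{2\alpha})\sqrt{2\alpha}.$$

When $\alpha<5/8$, we have $c=0$ and the limit is negative. When $\alpha=5/8$, the limit is $c-(\sqrt5-\frac54)$. $\square$

### A.7 PROOF OF THEOREM 3

**The case $\alpha<1/3$.** The expected number of triangles and four-cycles through a given edge is $O(d^3/n)=o(1)$. So w.h.p. its BFC equals $2/n_i+2/n_j-2$.

Condition on the presence of two disjoint edges. The four endpoint variables $(n_i-d)/\sqrt d$ converge to independent standard normals, whatever the labels. Hence the two values of $d^{3/2}(\mathrm{BFC}+2-4/d)$ converge to independent $\mathcal N(0,8)$ variables. The expected number of pairs of edges sharing a node is $O(nd^2)=o(n^2d^2)$. By Chebyshev's inequality, the empirical distributions over $E_+$ and $E_-$ have the same continuous limit. The AUC therefore tends to $1/2$.

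**The case $1/3<\alpha<1/2$.** Now $\mu=n^{2\alpha-1+o(1)}$. W.o.p. all $n_{ij}$ are $O(1)$, so $\gamma_{ij}=O(1)$ and $\mathrm{LRC}=-2+O(1/d)$.

Fix an edge $ij$, and expose the pairs that meet $\{i,j\}$. W.o.p. the two sides of $H_{ij}$ contain $(1+o(1))mpP_{z(i)\ell}$ and $(1+o(1))mpP_{z(j)\ell}$ nodes of $\mathcal C_\ell$. The degrees within either side are independent.

A node of $\mathcal C_\ell$ on the side of $i$ has expected degree $(1+o(1))mp^2(P^2)_{\ell z(j)}=o(1)$. It is non-isolated with probability asymptotic to this mean. For fixed $r$, it has degree at least $r$ with probability of order $\mu^r$.

Write $\nu_+=m^2p^3(P^3)_{11}$ and $\nu_-=m^2p^3(P^3)_{12}$. Both are $n^{3\alpha-1+o(1)}$, so Bernstein's inequality on each side gives $s_{ij}\sim2\nu_\pm$ w.o.p. Uniformly over edges,

$$d\,(\mathrm{BFC}(ij)+2)=(2+o(1))\,\nu_\pm/\gamma_{ij}.\tag{9}$$

The expected number of nodes of degree at least $r$ on one side is of order $d\mu^r=n^{(1-2\alpha)(x-r)+o(1)}$. Since $x\notin\mathbb Z$, w.h.p. every edge has $\gamma_{ij}\ge\lfloor x\rfloor$, and almost all edges of each type have equality. As $\nu_+/\nu_-=R>1$, (9) shows that the AUC tends to one.

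It remains to find $\max_{E_+}\gamma_e$. Put $r=\lfloor4x\rfloor+2$. Since $(1-2\alpha)(4x+2)=2$ and $4x\notin\mathbb Z$,

$$n^2\mu^{r+1}\to0,\qquad n^2\mu^r\to\infty.$$

By the first limit, w.h.p. no pair has more than $r$ common neighbors. Then (2) gives $\gamma_e\le r-1$ for all edges.

For the converse we use a standard fact (Janson et al., 2000, Section 3.1). Suppose no subgraph of a fixed graph has a larger edge-to-node ratio than the graph itself. If its expected number of copies in $G(m,p)$ diverges, then the number of copies is $1+o_{\mathbb P}(1)$ times its mean.

This applies to the complete bipartite graph $K_{2,r}$ inside $\mathcal C_1$, whose expected count is of order $n^2\mu^r$. The expected number of non-induced copies is smaller by a factor $O(p)$. So w.h.p. there is an induced copy, and each of its edges has $\gamma_e\ge r-1$.

Thus w.h.p. $\max_{E_+}\gamma_e=\lfloor4x\rfloor+1$ and $\min_{E_-}\gamma_e=\lfloor x\rfloor$. By (9),

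$$\frac{\min_{E_+}(\mathrm{BFC}+2)}{\max_{E_-}(\mathrm{BFC}+2)}\xrightarrow{\ \mathbb P\ }\frac{R\lfloor x\rfloor}{\lfloor4x\rfloor+1}.\qquad\square$$

### A.8 PROOF OF THEOREM 4

Let $\omega_r=\mathbb Ew_1^r$. By the law of large numbers and Bernstein's inequality, w.h.p. and uniformly,

$$n_i\sim w_i\omega_1d,\qquad n_{ij}\sim w_iw_j\omega_2\mu_\pm,\qquad n_{ijk}=o(\mu).$$

Hence $\mathrm{DCRC}\sim\omega_2\mu_\pm/(\omega_1d)^2$, and DCRC separates.

For each fixed $\varepsilon>0$, w.h.p. every node has order $d\gg\mu$ neighbors of weight above $h-\varepsilon$ in every community. Write $u=\min(w_i,w_j)$ and $v=\max(w_i,w_j)$. By (2), $s_{ij}\sim n_i+n_j$ and $\gamma_{ij}\sim vh\omega_2\mu$, uniformly over edges. It follows that

$$\mathrm{BFC}(ij)+2\sim\frac{\omega_2\mu_\pm}{\omega_1d}(2u+v)+\frac1{h\omega_2\mu}\cdot\frac{u+v}{v^2}.$$

The ratio of the first term to the second is of order $\mu^2/d\asymp d^3/n^2$.

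For intervals $I$ and $J$, count the oriented edges of either type whose endpoint weights lie in $I\times J$. By the law of large numbers and Chebyshev's inequality, their fraction converges in probability to $\mathbb E[w_1\mathbf 1_I(w_1)]\,\mathbb E[w_1\mathbf 1_J(w_1)]/\omega_1^2$. This limit law is the same for $E_+$ and $E_-$. It has a density, and its support is $[1,h]^2$.

If $d\ll n^{2/3}$, the second term dominates. The variable $(u+v)/v^2$ has no atoms under the limit law, so the AUC tends to $1/2$.

If $d\gg n^{2/3}$, the first term dominates. We have $\min_{E_+}(2u+v)\to3$ and $\max_{E_-}(2u+v)\to3h$ in probability. Comparing $\mu_+$ with $h\mu_-$ completes the proof. $\square$

### A.9 PROOF OF THEOREM 5

In the range (1) we have $\tau=0$, so $\Omega=\Omega^{(y)}$. The limiting fraction of edges kept in $A^{(y)}$ decreases strictly and continuously from one to zero as $y$ grows. Hence, for fixed $\varepsilon\in(0,y)$, w.h.p. $A^{(y+\varepsilon)}\le\widehat A\le A^{(y-\varepsilon)}$ entrywise. The operator norm is monotone on entrywise nonnegative matrices, so (7) gives

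$$\|\widehat A-A^{(y+\varepsilon)}\|\le\|A^{(y-\varepsilon)}-A^{(y+\varepsilon)}\|=O(\varepsilon d)+o_{\mathbb P}(d).$$

Applying (7) again and letting $\varepsilon\to0$ gives $\|\widehat A-\Omega\|=o_{\mathbb P}(d)$.

At $q=q_0$ we have $y=\log(1/b)/(1-b)$, and $\Omega=pb^{1/(1-b)}\mathbf 1\mathbf 1'$ has rank one. The eigenvalue claim follows from Weyl's inequality.

The modularity of a partition $(S_a)$ is

$$\frac{\sum_a\mathbf 1_{S_a}'M\mathbf 1_{S_a}}{\mathbf 1'\widehat A\mathbf 1},\qquad\text{where }M=\widehat A-\frac{\widehat A\mathbf 1\mathbf 1'\widehat A}{\mathbf 1'\widehat A\mathbf 1}.$$

We have $\|\widehat A\mathbf 1-\Omega\mathbf 1\|=o_{\mathbb P}(d\sqrt n)$ and $\mathbf 1'\widehat A\mathbf 1=(1+o_{\mathbb P}(1))\mathbf 1'\Omega\mathbf 1\asymp nd$. Both terms of $M$ are therefore within $o_{\mathbb P}(d)$ of $\Omega$ in norm. The numerator is at most $n\|M\|=o_{\mathbb P}(nd)$ in absolute value, for all partitions at once. $\square$

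### A.10 PROOF OF PROPOSITION 1

Here $\mu\asymp n^{1/5}$, $\mu_-\asymp n^{1/10}$ and $\tau_n\to0$. By (4), $\mathrm{DCRC}\sim\mu_\pm/d^2$ uniformly, so DCRC separates.

The derivation of (8) applies unchanged to edges of $E_+$, for which $\beta_{ij}=1$. Since $2\log d=1.2\log n$, w.h.p. every such edge has $\gamma_e\ge\mu+\sqrt{1.15\,\mu\log n}$.

Now condition on an edge $ij\in E_-$. A node $k$ on the side of $i$ has degree at most $|(N(k)\cap N(j))\setminus\{i\}|$ in $H_{ij}$. This count is independent of $A_{ik}$ and $A_{ij}$. If $z(k)\ne z(j)$, it is $o(\mu)$ w.o.p. If $z(k)=z(j)$, its mean is at most $\mu$, and $\mathbb P(A_{ik}=1)=bp$. Bernstein's inequality and a union bound over both sides give

$$\mathbb P\Big(\gamma_{ij}>\mu+\sqrt{1.05\,\mu\log n}\ \Big|\ ij\in E\Big)\le O(bd)\,n^{-0.525+o(1)}+o(1)=o(1),$$

because $bd=n^{1/2}$.

So almost all edges of $E_-$ have $\xi_e$ below $\min_{E_+}\xi$ by at least a constant multiple of $\log n$. By Lemma 1, $Y_e=-\xi_e+o(\log n)$ uniformly. These edges therefore have higher BFC than every edge of $E_+$. $\square$
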